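\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Lrb}{\mathcal{L}_{\rm RB}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Error Bound\\ for Generalized Rank-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized rank-breaking estimates Plackett-Luce weights from rankings that
are observed only as ordered blocks of items. We give a short proof of the
finite sample error bound of Khetan and Oh for this estimator. The second
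derivatives of the log-likelihood are expressed through covariances of
decreasing functions of one random variable, which removes both the expansion
over orderings and the computer algebra from the analysis. The proof also
gives more: the sharper form of the bound, previously stated for blocks of at
most three items, holds for all block sizes and with no condition on the
sample size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Preference data are often coarse. Star ratings, for instance, sort items into
a few ordered blocks and say nothing about the order inside a block. The
likelihood of such an observation is a sum over the hidden orders, and this
sum is an obstacle both to computing an estimate and to analyzing it.
\citet{KO16a} addressed the first obstacle with \emph{generalized
rank-breaking}, which uses only the blocks of size at most $M$. Their main
theorem bounds the resulting error, and so quantifies how data can be
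exchanged for computation. This paper addresses the second obstacle: we prove
their theorem without ever differentiating the sum.

\bigskip\noindent
{\bf Problem formulation.}
There are $d$ items, whose unknown utilities form a vector $\theta^*$ in
\[
\Omega_b=\Big\{\theta\in\reals^d \;:\; \sum_{i\in[d]}\theta_i=0,\ \
\max_{i\in[d]}|\theta_i|\le b\Big\}.
\]
The Plackett-Luce (PL) model with parameter $\theta$ ranks a set of items by
a race. Item $i$ arrives at an exponential time $Y_i$ of rate $e^{\theta_i}$,
called its weight; these times are independent, and earlier is better. We use
the usual memoryless description of the race. While a set $U$ is still
waiting, the time until the next arrival is exponential with rate
$\sum_{i\in U}e^{\theta_i}$. Independently of this time, the item that
arrives is drawn from $U$ with probability proportional to its weight. The
race then restarts on the remaining items.

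Each user $j\in[n]$ independently ranks a set $S_j\subseteq[d]$ of
$\kappa_j\ge2$ items by the PL model with parameter $\theta^*$. The ranking
is cut into consecutive blocks, and only the ordered list of blocks is
reported. As in \citet{KO16a}, the sets $S_j$ and the block sizes are fixed
in advance. The goal is to estimate $\theta^*$ in the Euclidean norm.

\bigskip\noindent
{\bf The existing proof.}
The difficult step is to bound the curvature of the log-likelihood from
below. \citet{KO16a} differentiate twice a sum over the $m!$ orders of a
block of size $m$. For cross-derivatives that involve an item of the block,
this gives only a negative lower bound. They show that the positive terms
outweigh the negative ones in expectation, using three estimates on the
positions of items in a PL ranking, each proved by comparison with an
auxiliary PL model. The price is a factor $\gamma_3$, which has to be assumed
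positive. An upper bound on the Hessian is then needed to apply the matrix
Bernstein inequality. A separate argument, completed by a symbolic computation
in MATLAB, removes $\gamma_3$ when $M\le3$.

\bigskip\noindent
{\bf Contribution.}
We condition on the time $X$ at which the first item below the block arrives.
The likelihood then factors over the items, and the logarithmic derivative of
each factor decreases in $X$. Two decreasing functions of one variable are
positively correlated, and a quantitative form of this fact shows that
\emph{every} cross-derivative is positive, with an explicit lower bound.
No negative terms are left to control. The rest of the curvature bound needs
only one elementary survival probability and the matrix Chernoff inequality.
The argument covers every $M$ at once and keeps the original constant. Its
only outside ingredients are two standard tail bounds, stated in
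Section~\ref{sec:proofs}.

\subsection{Related work}

The theorem is due to \citet{KO16a}, whose work also has a journal version
\citep{KO18}. We know of no proof besides theirs; our statement numbers and
comparisons refer to the arXiv version. Their analysis builds on that of
pairwise rank-breaking in \citet{KO16b}. We keep the outline of these papers
and of \citet{HOX14}, in which a martingale bound on the gradient is divided
by a spectral bound on the Hessian. Bounding the curvature by a Laplacian that
does not depend on $\theta$ follows \citet{HOX14}, and the matrix Chernoff
inequality was used for choice models by \citet{VY17}. Our
estimate~\eqref{eq:survive} is a version of the first of the three position
estimates in \citet{KO16a}, with a shorter proof. For other analyses of PL
likelihoods see \citet{SRU20} and \citet{HX23}, and see \citet{Gos26} for the
Fisher information of a complete ranking as a graph Laplacian.

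The integral formula~\eqref{eq:integral} is known. \citet{KHW20} and
\citet{Ma21} use it to evaluate the likelihood numerically. It also appears in
the last subsection of \citet{KO16a}, where it reduces the sign of the
cross-derivatives to inequalities that are checked by computer for $m=3$.
Our step is to read these derivatives as covariances and to bound them from
below. The correlation inequality we use is Chebyshev's, and the resulting
sign statement is close in spirit to the preservation of multivariate total
positivity under integration \citep{KR80}.

\section{Generalized rank-breaking}
\label{sec:grb}

We recall the estimator. Every reported block $T$ other than the last defines
an \emph{edge} $e=(B,T)$, where $B$ is the union of the blocks ranked below
$T$. Its likelihood is
\[
\prob_\theta(e)=\prob_\theta\Big(\max_{i\in T}Y_i<\min_{i\in B}Y_i\Big).
\]
Fix a positive integer $M$, and let $e_{j,1},\dots,e_{j,\ell_j}$ be the edges
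of user $j$ with $|T|\le M$, listed from the top. An \emph{order-$M$
rank-breaking estimate} is any
\begin{equation}\label{eq:estimate}
\htheta\in\arg\max_{\theta\in\Omega_b}\Lrb(\theta),\qquad
\Lrb(\theta)=\sum_{j=1}^n\sum_{a=1}^{\ell_j}\log\prob_\theta(e_{j,a}).
\end{equation}
The following fact comes out of the proof of Lemma~\ref{lem:edge}. It
confirms the nonnegativity of the cross-derivatives that \citet{KO16a}
conjectured for all block sizes.

\begin{remark}
For every edge $e=(B,T)$, every $\theta\in\reals^d$, and distinct
$i,i'\in B\cup T$, we have
$\partial^2\log\prob_\theta(e)/\partial\theta_i\partial\theta_{i'}>0$.
\end{remark}

\noindent
{\bf Notations.}
For an edge $e=(B,T)$, put $V=B\cup T$, $m=|T|$, $k=|B|$, and $r=m+k$. These
symbols carry the subscript $(j,a)$ when $e=e_{j,a}$. The set $V_{j,a}$ is
random, and consists of the last $r_{j,a}$ items in the ranking of user $j$.
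The sizes are deterministic. Let $p_j=\sum_a m_{j,a}$, and let $N=\sum_jp_j$
be the effective sample size. We write $\rho=e^{2b}$,
$\partial_i=\partial/\partial\theta_i$, and $H(\theta)=\nabla^2\Lrb(\theta)$.
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\section{Comparison graph}
\label{sec:graph}

For $U\subseteq[d]$, let $L_U$ be the $d\times d$ Laplacian of the complete
graph on $U$, so that $x^\top L_Ux=\sum_{i<i'\in U}(x_i-x_{i'})^2$ and
$\|L_U\|\le|U|$. The comparison graph has Laplacian
\[
L=\sum_{j=1}^n\frac{p_j}{\kappa_j(\kappa_j-1)}\,L_{S_j},
\]
whose trace is $N$. We assume that its second smallest eigenvalue
$\lambda_2(L)$ is positive, since the bounds below are otherwise vacuous.
The design enters through three quantities of \citet{KO16a}, all in $(0,1]$:
\begin{equation}\label{eq:params}
\alpha=\frac{(d-1)\lambda_2(L)}{N},\qquad
\gamma_1=\min_{j,a}\Big(\frac{k_{j,a}}{\kappa_j}\Big)^{2\rho-2},\qquad
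\gamma_2=\min_{j,a}\Big(\frac{k_{j,a}}{r_{j,a}}\Big)^{2}.
\end{equation}

\section{Main Results}
\label{sec:main}

\subsection{Upper bound on the achievable error}

\begin{theorem}\label{thm:main}
Let the data be generated as in Section~\ref{sec:intro}, with
$\theta^*\in\Omega_b$. For every $M$ and every $n$, with probability at least
$1-3d^{-3}$, the estimate \eqref{eq:estimate} satisfies
\begin{equation}\label{eq:main}
\frac{1}{\sqrt d}\,\|\htheta-\theta^*\|\;\le\;
\frac{40\,e^{7b}}{\alpha\,\gamma_1\,\gamma_2^{5/4}}\sqrt{\frac{d\log d}{N}}\,.
\end{equation}
\end{theorem}

Theorem~4.1 of \citet{KO16a} asserts, with probability at least
$1-3e^3d^{-3}$, the same inequality with $\gamma_2^{3/2}\gamma_3$ in place of
$\gamma_2^{5/4}$, where
\[
\gamma_3=1-\max_{j,a}\frac{4e^{16b}}{\gamma_1}\,
\frac{m_{j,a}^2r_{j,a}^2\kappa_j^2}{k_{j,a}^5}\,.
\]
It assumes $\gamma_3>0$ and a lower bound on $N$, and it allows $\gamma_3$ to
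be replaced by one when $M\le3$. Since $\gamma_2\le1$ and $\gamma_3\le1$,
Theorem~\ref{thm:main} implies both parts of that statement.

\section{Proofs}
\label{sec:proofs}

We use two general tail bounds.

\smallskip\noindent
\emph{Vector Azuma-Hoeffding inequality} \citep[Theorem~3.5]{Pin94}. Let
$\xi_1,\xi_2,\dots$ be a finite sequence of martingale differences in
$\reals^d$, with $\|\xi_l\|\le s_l$ for constants satisfying
$\sum_ls_l^2\le s^2$. Then
$\prob(\|\sum_l\xi_l\|\ge t)\le2e^{-t^2/(2s^2)}$ for $t\ge0$.

\smallskip\noindent
\emph{Matrix Chernoff inequality}
\citep[Theorem~1.1 and Remark~5.3]{Tro12}. Let $Q_1,\dots,Q_n$ be independent
positive semidefinite $D\times D$ matrices, with $\|Q_j\|\le K$ and
$\sum_j\E Q_j\succeq\mu I$ for some $\mu>0$. Then
$\prob(\lambda_{\min}(\sum_jQ_j)\le t\mu)\le De^{-(1-t)^2\mu/(2K)}$ for
$t\in[0,1]$.

\smallskip
We also use the following elementary inequality twice. For integers
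$1\le s\le t$,
\begin{equation}\label{eq:product}
\prod_{u=s}^{t-1}\frac{u}{u+2\rho}\;\ge\;
\prod_{u=s}^{t-1}\frac{u}{u+2}\Big(\frac{u+1}{u+2}\Big)^{2\rho-2}
=\;\frac{s(s+1)}{t(t+1)}\Big(\frac{s+1}{t+1}\Big)^{2\rho-2}.
\end{equation}
It holds factor by factor, because
$\log\frac{u+2\rho}{u+2}\le\frac{2\rho-2}{u+2}\le(2\rho-2)\log\frac{u+2}{u+1}$.

\subsection{Proof of Theorem \ref{thm:main}}

The core of the proof is a deterministic statement about one edge.

\begin{lemma}\label{lem:edge}
For every edge $e$ and every $\theta\in\Omega_b$,
\[
\|\nabla\log\prob_\theta(e)\|^2\le\frac{\rho\,m\,r}{k}
\quad\text{and}\quad
-\nabla^2\log\prob_\theta(e)\succeq\frac{c_e}{12\rho^3}\,L_V,
\quad\text{where }\;
c_e=\Big(\frac kr\Big)^{2\rho}\frac{m}{r(r-1)}\,.
\]
\end{lemma}

Note that $c_e\le m/r^2$, since $k\le r-1$. Summing over the edges and
applying the two tail bounds gives the next two lemmas.

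\begin{lemma}\label{lem:grad}
With probability at least $1-2d^{-3}$, we have
$\|\nabla\Lrb(\theta^*)\|\le e^b\gamma_2^{-1/4}\sqrt{6N\log d}$.
\end{lemma}

\begin{lemma}\label{lem:hess}
Suppose that $\alpha\gamma_1\gamma_2N\ge3600\,d\log d$. With probability at
least $1-d^{-3}$,
\[
-x^\top H(\theta)\,x\;\ge\;\frac{\alpha\gamma_1\gamma_2N}{16\,e^{6b}\,d}\,\|x\|^2
\qquad\text{for all }\theta\in\Omega_b\text{ and all }x\perp\ones .
\]
\end{lemma}

Let $\Delta=\htheta-\theta^*$, so that $\Delta\perp\ones$ and
$\|\Delta\|\le2b\sqrt d$. If $\alpha\gamma_1\gamma_2N<3600\,d\log d$, then
the right side of \eqref{eq:main} is at least $\frac23e^{7b}\ge2b$, and
there is nothing to prove.

Otherwise, the conclusions of Lemmas~\ref{lem:grad} and~\ref{lem:hess} hold
together with probability at least $1-3d^{-3}$. As $\htheta$ maximizes $\Lrb$
over the convex set $\Omega_b$, we have
$\langle\nabla\Lrb(\htheta),\Delta\rangle\ge0$. Hence
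\[
\|\nabla\Lrb(\theta^*)\|\,\|\Delta\|
\ge\langle\nabla\Lrb(\theta^*)-\nabla\Lrb(\htheta),\Delta\rangle
=-\int_0^1\Delta^\top H(\theta^*+t\Delta)\Delta\,dt
\ge\frac{\alpha\gamma_1\gamma_2N}{16\,e^{6b}\,d}\|\Delta\|^2 .
\]
Inserting Lemma~\ref{lem:grad} gives \eqref{eq:main}, because $16\sqrt6<40$.
\qed

\subsection{Proof of Lemma \ref{lem:edge}}

Let $F(\theta)=\log\prob_\theta(e)$. This function depends only on the
coordinates in $V$, and is invariant under adding a multiple of $\ones$ to
$\theta$. So the entries of $\nabla F$, and those of each row of $\nabla^2F$,
sum to zero. The invariance also lets us subtract $b\ones$ from $\theta$,
after which the weights $w_i=e^{\theta_i}$ lie in $[1/\rho,1]$.

\medskip\noindent
{\bf Derivatives as moments.}
The time $\min_{i\in B}Y_i$ is exponential with rate $W=\sum_{i\in B}w_i$.
Conditioning on it gives
\begin{equation}\label{eq:integral}
\prob_\theta(e)=W\int_0^\infty f(x)\,dx,\qquad
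f(x)=\prod_{i\in B}e^{-w_ix}\prod_{i\in T}(1-e^{-w_ix}).
\end{equation}
Let $X$ have density proportional to $f$. This is the law of
$\min_{i\in B}Y_i$ given that all of $T$ arrives before all of $B$. Each
factor of $f$ involves a single coordinate of $\theta$, and
\[
g_i(x)\equiv\partial_i\log f(x)=
\begin{cases}-w_ix,& i\in B,\\ \psi(w_ix),& i\in T,\end{cases}
\qquad\text{where }\;\psi(t)=\frac{t}{e^t-1}\in(0,1).
\]
The $\theta$-derivatives of $f$ decay exponentially in $x$, locally uniformly
in $\theta$, so we may differentiate $F=\log W+\log\int f$ under the integral
sign. For distinct $i,i'\in V$,
\begin{align}
\partial_iF&=\E\,g_i(X)+\mathbb I\{i\in B\}\,\frac{w_i}{W},\label{eq:first}\\
\partial_i\partial_{i'}F&=\Cov\big(g_i(X),g_{i'}(X)\big)
-\mathbb I\{i,i'\in B\}\,\frac{w_iw_{i'}}{W^2}.\label{eq:second}
\end{align}

\medskip\noindent
{\bf The gradient.}
By \eqref{eq:first}, the entries of $\nabla F$ on $T$ lie in $(0,1)$; call
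their sum $s\le m$. The entries on $B$ are proportional to $w_i$ and sum to
$-s$, so they equal $-sw_i/W$. Therefore
\[
\|\nabla F\|^2\le m+m^2\max_{i\in B}\frac{w_i}{W}
\le m+\frac{\rho m^2}{k}\le\frac{\rho mr}{k}.
\]

\medskip\noindent
{\bf The Hessian.}
Since the rows of $\nabla^2F$ sum to zero,
$-x^\top\nabla^2F\,x=\sum_{i<i'\in V}(\partial_i\partial_{i'}F)(x_i-x_{i'})^2$.
It is thus enough to show that
\begin{equation}\label{eq:entry}
\partial_i\partial_{i'}F\ge\frac{c_e}{12\rho^3}
\qquad\text{for all distinct }i,i'\in V .
\end{equation}
In the race on $V$, conditioned on $T$ arriving first, $X$ is the time of
arrival number $m+1$. Condition further on the order $\sigma$ in which $T$
arrives. Then $X$ is a sum of independent exponential gaps with rates
$R_r,R_{r-1},\dots,R_k$, where $R_u$ is the total weight of the waiting items
when $u$ of them remain. In particular,
\[
R_k=W\qquad\text{and}\qquad u/\rho\le R_u\le u .
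\]
By the law of total variance, a lower bound on a conditional variance that
holds for every $\sigma$ also holds for the unconditional variance.

\smallskip
\emph{Both items in $B$.} We have
$\Var(X\mid\sigma)=\sum_{u=k}^rR_u^{-2}\ge W^{-2}+m/r^2$. So
\eqref{eq:second} gives
$\partial_i\partial_{i'}F=w_iw_{i'}(\Var X-W^{-2})\ge m/(\rho^2r^2)\ge
c_e/\rho^2$, which implies \eqref{eq:entry}.

\smallskip
\emph{At least one item in $T$.} Now \eqref{eq:second} is just a covariance.
From
$t-1+e^{-t}=\int_0^t(1-e^{-v})\,dv\ge\int_0^t(1-e^{-v})e^{-v}\,dv
=\frac12(1-e^{-t})^2$ we get
\[
-\psi'(t)=e^{-t}\,\frac{t-1+e^{-t}}{(1-e^{-t})^2}\ge\frac{e^{-t}}2 .
\]
Hence $-g_i'(x)\ge\frac12w_ie^{-w_ix}\ge e^{-x}/(2\rho)$ for every $i\in V$,
the case $i\in B$ being immediate. That is, each $g_i$ decreases at least as
fast as $e^{-x}/(2\rho)$. With $X'$ an independent copy of $X$, it follows
that
\begin{equation}\label{eq:chebyshev}
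\partial_i\partial_{i'}F
=\tfrac12\,\E\big[(g_i(X)-g_i(X'))\,(g_{i'}(X)-g_{i'}(X'))\big]
\ge\frac{\Var(e^{-X})}{4\rho^2}.
\end{equation}
Since $\E[e^{-tX}\mid\sigma]=\prod_uR_u/(R_u+t)$, and since $R/(R+2)$ and
$R(R+2)/(R+1)^2$ increase in $R$,
\begin{align*}
\Var(e^{-X}\mid\sigma)
&=\Big(\prod_{u=k}^r\frac{R_u}{R_u+2}\Big)
\Big(1-\prod_{u=k}^r\frac{R_u(R_u+2)}{(R_u+1)^2}\Big)\\
&\ge\Big(\prod_{u=k}^r\frac{u}{u+2\rho}\Big)
\Big(1-\prod_{u=k}^r\frac{u(u+2)}{(u+1)^2}\Big).
\end{align*}
The second bracket telescopes to $\frac{m+1}{(k+1)(r+1)}$. In the first, the
factor with $u=r$ is at least $\frac{r}{\rho(r+2)}$, and we bound the other
factors by \eqref{eq:product} with $(s,t)=(k,r)$. As
$\frac{k+1}{r+1}\ge\frac kr$, this yields
\[
\Var(e^{-X})\ge\frac1\rho\Big(\frac kr\Big)^{2\rho-2}
\frac{m+1}{r+1}\cdot\frac{k}{(r+1)(r+2)}\ge\frac{c_e}{3\rho}.
\]
The last step uses $\frac{m+1}{r+1}\ge\frac mr$, $(r+1)(r+2)\le3r^2$, and
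$k\ge\frac{k^2}{r-1}$. Together with \eqref{eq:chebyshev}, this proves
\eqref{eq:entry}. \qed

\subsection{Proof of Lemma \ref{lem:grad}}

Reveal the data one user at a time and one block at a time from the top,
including the blocks that the estimator does not use. Just before $T_{j,a}$
is revealed, the set $V=V_{j,a}$ is known, and by memorylessness its ranking
still follows the PL model. So, conditionally on the past, $e_{j,a}$ equals
$e=(V\setminus T,T)$ with probability $\prob_{\theta^*}(e)$, for each
$T\subset V$ of size $m_{j,a}$. Over these edges,
$\sum_e\prob_\theta(e)=1$ for every $\theta$. The conditional mean of
$\nabla\log\prob_{\theta^*}(e_{j,a})$ is therefore
$\sum_e\nabla\prob_{\theta^*}(e)=0$.

Thus $\nabla\Lrb(\theta^*)$ is a sum of martingale differences. By
Lemma~\ref{lem:edge}, their squared norms are at most
$\rho\gamma_2^{-1/2}m_{j,a}$. Apply the vector Azuma-Hoeffding inequality
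with $s^2=\rho\gamma_2^{-1/2}N$ and $t=s\sqrt{6\log d}$. \qed

\subsection{Proof of Lemma \ref{lem:hess}}

Fix an edge $e=e_{j,a}$, drop the subscripts, and take distinct
$i,i'\in S_j$. When $i$, $i'$, and $u$ other items are waiting, the next
arrival is one of the others with probability at least $u/(u+2\rho)$. Both
$i$ and $i'$ belong to $V$ exactly when this happens at each of the first
$\kappa-r$ arrivals. So \eqref{eq:product} with $(s,t)=(r-1,\kappa-1)$ gives
\begin{equation}\label{eq:survive}
\prob(i,i'\in V)\ge\prod_{u=r-1}^{\kappa-2}\frac{u}{u+2\rho}
\ge\frac{r(r-1)}{\kappa(\kappa-1)}\Big(\frac r\kappa\Big)^{2\rho-2}.
\end{equation}
Multiplying by the deterministic number $c_e$ and summing over pairs,
\begin{equation}\label{eq:mean}
\E[c_eL_V]\succeq\Big(\frac kr\Big)^2\Big(\frac k\kappa\Big)^{2\rho-2}
\frac{m}{\kappa(\kappa-1)}\,L_{S_j}
\succeq\frac{\gamma_1\gamma_2\,m}{\kappa(\kappa-1)}\,L_{S_j}.
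\end{equation}

To keep each user's contribution bounded, we leave out the edges nearest the
bottom. Let
\[
A_j=\{a\in[\ell_j]:r_{j,a}\ge p_j/8\},\qquad
Q_j=\sum_{a\in A_j}c_{e_{j,a}}L_{V_{j,a}} .
\]
The matrices $Q_j$ are independent and positive semidefinite, they vanish on
$\ones$, and $\|Q_j\|\le\sum_{a\in A_j}m_{j,a}/r_{j,a}\le8$. They do not
depend on $\theta$, and by Lemma~\ref{lem:edge},
\begin{equation}\label{eq:minorant}
-H(\theta)\succeq\frac1{12\rho^3}\sum_{j=1}^nQ_j
\qquad\text{for all }\theta\in\Omega_b .
\end{equation}
The omitted blocks $T_{j,a}$ of user $j$, if any, are disjoint subsets of the
largest omitted $V_{j,a}$, which has fewer than $p_j/8$ items. Hence
$\sum_{a\in A_j}m_{j,a}\ge\frac78p_j$, and \eqref{eq:mean} gives
$\sum_j\E Q_j\succeq\frac78\gamma_1\gamma_2L$. On $\ones^\perp$, all
eigenvalues of the last matrix are at least
\[
\mu\equiv\frac78\cdot\frac{\alpha\gamma_1\gamma_2N}{d}\ge3150\log d .
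\]
Apply the matrix Chernoff inequality on $\ones^\perp$ with $K=8$ and $t=6/7$.
Except with probability at most $d\,e^{-\mu/784}\le d^{-3}$, the smallest
eigenvalue of $\sum_jQ_j$ on $\ones^\perp$ is at least
$\frac67\mu=\frac34\alpha\gamma_1\gamma_2N/d$. By \eqref{eq:minorant} and
$\rho^3=e^{6b}$, this is the claim. \qed

\end{document}
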